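# Learning Limited Forecast Equilibria When Forecasting Rules Share a Period: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jéhiel (1998) states that a learning process with vanishing trembles selects limited forecast equilibria in generic alternate-move games. This paper gives an elementary proof under two conditions. First, each player considers exactly the forecasting rules of one common, sufficiently long period, which is also a period of some equilibrium. Second, a player with foresight $n_i$ has at least $\lceil n_i/2\rceil+2$ plausibility levels. The proof uses one matrix identity in place of the Freidlin–Wentzell theory, and it needs no classification of absorbing sets. The first condition is stronger than the original assumption, but some strengthening is unavoidable: a $2\times2$ example shows that the original statement is false. *Journal of Economic Literature* Classification Numbers: C72, D83.

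## 1. INTRODUCTION

Learning from experience often stops at a self-confirming equilibrium, because beliefs about unplayed actions are never tested (Fudenberg and Levine, 1993). Rare perturbations can test them, and the outcomes that survive are studied through stochastic stability (Kandori *et al.*, 1993; Young, 1993).

Jéhiel (1998) applies this idea to the limited forecast equilibria of Jéhiel (1995). Two players move in turn, and each predicts a fixed number of moves ahead. Each ranks a finite set of periodic forecasting rules, his support, by their past performance. He acts on the best rule and redraws his ranking when another rule catches up with it. The main theorem (Proposition 2 there) says that, as trembles vanish, the process concentrates on states where forecasts are correct both on and off the path. Its proof classifies the absorbing sets, compares the likelihoods of different patterns of trembles, and appeals to Freidlin and Wentzell (1984). We know of no other proof.

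Our objective is a proof that uses only basic facts about finite Markov chains. We do not obtain the theorem in its printed generality, because in that generality it is false (Proposition 2 below). We prove it when each support consists of all the rules of one common, sufficiently long period (Proposition 1). Any supports allowed by Jéhiel can be enlarged to this form. The generic game, the lengths of foresight, and the full-support distributions of trembles and redraws remain arbitrary. Our bound on the number of plausibility levels is implied by the one used in the original proof.

Technically, a two-line identity reduces the theorem to two facts: a single tremble cannot upset an equilibrium, and single trembles can lead from any state to an equilibrium. This division is Jéhiel's (1998, Lemma 1). Reasoning with one perturbation at a time goes back to Nöldeke and Samuelson (1993); see also Ellison (2000). The identity is the standard first-order description of a perturbed chain (compare Fudenberg and Imhof, 2006, and Betz and Le Roux, 2014).

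What is new, besides the example, is the proof of the second fact, where the original argument has a gap. We let a player who has just revised his belief provoke a revision by his opponent. That idea appears in Foster and Young (2003) and in the satisficing paths of Yongacoglu *et al.* (2024). Wang and Wu (2026, Assumption 5) impose a related property as a hypothesis. Our device of keeping a player in a state of repeated revision resembles the discontent mood of Young (2009).

Sections 2 to 4 set out the game, the equilibrium concept, and the process. Section 5 contains the results, Section 6 discusses the hypotheses, and Section 7 concludes. The proofs are in the Appendix.

## 2. THE MODEL

Players $i=1,2$ have finite action sets $A_i$, payoffs $u_i(a_1,a_2)$, and discount factors $\delta_i$. The opponent of $i$ is denoted by $j$. Player 1 moves in odd periods and player 2 in even periods, and each action stays in force for two periods. For a finite stream of alternating actions, $\nu_i$ denotes the discounted sum of $u_i$ over its consecutive pairs.

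Player $i$ has foresight $n_i\ge1$. A *prediction* is a stream of $n_i$ alternating actions that begins with an action of $j$. A *forecast* assigns a prediction $p(a)$ to each $a\in A_i$. Given a forecast, player $i$ *replies* to $a_j$ with the action $a$ that maximizes $\nu_i(a_j\,a\,p(a))$. As in Jéhiel (1998), payoffs are generic, so the maximizer is always unique.

## 3. THE LIMITED FORECAST EQUILIBRIUM

A *rule* for player $i$ gives a forecast for each period in which he moves. His support $F_i$ is a finite set of periodic rules. Let $N$ be an even common period of all the rules in $F_1$ and $F_2$.

*Definitions and Notation*

(1) A *slot* is a residue modulo $N$. A *node* is a pair $(t,a)$, where $t$ is a slot and $a$ is an action of the player who moves in it. The slot and the node *belong* to that player. Play *visits* $(t,a)$ when $a$ is chosen in a period of slot $t$. A rule $f_i$ is thus a list of predictions $f_i(v)$, one for each node $v$ of player $i$.

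(2) A *successor map* $\sigma$ sends each node to a node of the next slot. A pair of rules $f=(f_1,f_2)$ generates a successor map $\sigma_f$ through the players' replies. The reply at a node of $j$ depends only on that node and on the forecast of $i$ in the next slot.

(3) A *cycle* of $\sigma$ is a periodic orbit. Cycles are disjoint and each meets every slot, so there are at most $\min_i|A_i|$ of them.

(4) The rule $f_i$ is *right* at $v$ under $\sigma$ if $f_i(v)$ lists the actions of $\sigma(v),\dots,\sigma^{n_i}(v)$. Given $f$, player $i$ is right at $v$ if $f_i$ is right there under $\sigma_f$. He is right on a cycle if he is right at all his nodes on it. *Wrong* means not right.

**DEFINITION 1.** A pair $f$ is a *solution* if each player is right at all his nodes.

These are the pairs of rules associated with Jéhiel's $(n_1,n_2)$-solutions. Jéhiel (1995) shows that solutions exist and that their rules are periodic, with period at most a number $K(n_1,n_2)$ that depends only on the $n_i$ and $|A_i|$. Jéhiel (1998) assumes that $F_i$ contains every rule of period at most $K$, for some $K>K(n_1,n_2)$. We keep the consequence that $F_1\times F_2$ contains a solution.

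## 4. THE LEARNING PROCESS

*Beliefs and behavior.* A belief of player $i$ assigns a *level* $s_i(g)\in\{1,\dots,k_i\}$ to each $g\in F_i$. Exactly one rule, his *leader*, has level 1. With probability $1-\varepsilon$ he replies according to his leader. With probability $\varepsilon$, independently across periods, he *trembles* and draws his action from a fixed distribution with full support.

*Updating.* The move of player $i$ in period $\tau$ is *tested* at the end of period $\tau+n_i$. A rule *fails* the test if its prediction at the node visited in period $\tau$ differs from the $n_i$ actions that followed. Put $e(g)=1$ if $g$ fails and $e(g)=0$ otherwise. With $f_i$ the leader, let
$$s_i'(g)=s_i(g)+e(g)-e(f_i).$$
If $s_i'(g)\ge2$ for all $g\ne f_i$, the new levels are $\min\{s_i'(g),k_i\}$. Otherwise player $i$ is *reset*: he draws a new belief, independently, from a distribution that has full support and does not depend on $\varepsilon$. Note that the level of a rule falls only when it passes a test that the leader fails.

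*States.* A state consists of the two beliefs, the last $\max_i n_i+2$ actions, and the current slot. The one-period transition matrix is
$$P_\varepsilon=(1-\varepsilon)P+\varepsilon T,$$
where $P$ describes a period without a tremble and $T$ a period with one. Let $\mu_\varepsilon$ be any stationary distribution of $P_\varepsilon$.

This is the process of Jéhiel (1998). He leaves the slot implicit and records the state every other period, which amounts to conditioning $\mu_\varepsilon$ on the parity of the slot.

## 5. LEARNING TO PLAY SOLUTIONS

### 5.1. *Rest States*

**DEFINITION 2.** The process is *at rest* if its state lies on a periodic orbit of $P$ along which no leader fails a test. The set of rest states whose leaders form a solution is denoted by $E$.

No reset occurs on such an orbit, so the orbit is absorbing for $P$. A rule that is wrong on the cycle being played has level $k_i$, since its level would otherwise rise and never fall. The orbits in $E$ are therefore $(n_1,n_2)$-solution clusters in the sense of Jéhiel (1998, Definitions 6 and 7).

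If the leaders stay equal to $f$ and nobody trembles, play enters a cycle of $\sigma_f$. If both players are right on that cycle, then eventually no level falls, so the levels become constant and the process comes to rest.

### 5.2. *Stochastically Stable States*

The following conditions are assumed throughout this subsection.

**(A)** Each $F_i$ is the set of all rules of player $i$ with period $N$ (not necessarily minimal), where $N\ge 2\min_i|A_i|+6$, and $F_1\times F_2$ contains a solution.

**(B)** $k_i\ge\lceil n_i/2\rceil+2$ for $i=1,2$.

**PROPOSITION 1.** *Under* (A) *and* (B), $\mu_\varepsilon(E)\to1$ *as* $\varepsilon\to0$. *That is, the stochastically stable distribution puts weight only on $(n_1,n_2)$-solution clusters.*

**DEFINITION 3.** A *path* is a sequence of steps, each of positive probability under $P$ or under $T$. It is *admissible* if the steps under $T$ start from rest states.

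In building a path we may choose the outcome of every reset and every tremble. Proposition 1 follows from Lemmas 1 and 4 below. Lemmas 2 and 3 supply the resets needed for Lemma 4.

**LEMMA 1.** *After a single tremble from a state in $E$, the process without further trembles returns to $E$.*

**LEMMA 2.** *Suppose that, from some period on along an infinite path, the leader of player $i$ is $f_i$ and it fails the test at every visit to a node $v$. If $v$ is visited infinitely often, player $i$ is reset infinitely often.*

**LEMMA 3.** *Suppose that the leaders are $f$ and that player $i$ is wrong at some node. Then an admissible path that keeps the leaders $f$ leads to a reset. If player $j$ is right on every cycle of $\sigma_f$ on which player $i$ is right, such a path leads to a reset of player $i$.*

**LEMMA 4.** *From every state an admissible path leads to $E$.*

The idea of Lemma 4 is that a player who is reset should not adopt his half of a solution at once, since his opponent might then observe no error. He first adopts a decoy rule. The decoy makes the opponent wrong now, and it becomes wrong itself once the opponent adopts the other half of the solution.

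### 5.3. *An Example*

Let $n_1=n_2=1$, $k_1=k_2=3$, and $\delta_1=\delta_2=0.9$, with the following payoffs.

| | $L$ | $R$ |
|---|---|---|
| $U$ | $10,\ 2$ | $0,\ 0$ |
| $D$ | $11,\ 0$ | $1,\ 1$ |

The payoffs are generic. Whatever the previous action, player 1 chooses $U$ exactly when he predicts $L$ after $U$ and $R$ after $D$. Player 2 always answers $U$ with $L$. If he predicts the same action $x$ after both of his actions, he answers $D$ with $R$ exactly when $x=D$. In a solution, therefore, player 1 chooses $U$ exactly when his next action is $D$, so his actions alternate.

Fix $K>K(1,1)=4$ and a prime $M>K$. Let $x_r=U$ if $M$ divides $r$, and $x_r=D$ otherwise. Let $y_r=R$ if $x_r=x_{r+1}=D$, and $y_r=L$ otherwise. Define two rules:

- At the $r$th move of player 1, $g_1$ predicts $y_r$ after $x_r$, and $R$ after the other action.
- At the $r$th move of player 2, $g_2$ predicts $x_{r+1}$ after both actions.

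Let $F_i$ consist of $g_i$ and all rules of period at most $K$. Every assumption of Jéhiel (1998) is then met.

Under $g=(g_1,g_2)$, player 1 chooses $x_r$ after any history, and player 2 answers it with $y_r$. Player 2 is right everywhere. Player 1 is right on the cycle, but off it he wrongly predicts $R$ after $U$. Thus $g$ is self-confirming and is not a solution, and its play is not that of any solution.

**PROPOSITION 2.** *In this example,* $\liminf_{\varepsilon\to0}\mu_\varepsilon(\text{the leaders are }g)>0$. *Hence Proposition 2 of Jéhiel (1998) does not hold for all the supports allowed there.*

## 6. DISCUSSION

### 6.1. *On the Supports*

Jéhiel (1998, Section 5.2) unseats a wrong leader with a rule that is correct both on the path and after a given tremble. His assumptions do not put such a rule in the support, and in the example there is none. Condition (A) supplies it.

We do not claim that (A) is the weakest possible repair. In particular, we do not settle the case in which $F_i$ consists of exactly the rules of period at most $K$.

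### 6.2. *On the Number of Plausibility Levels*

The original proof uses $k_i>n_i+1$ (Jéhiel, 1998, Sections 5.2 and 6.1), which implies (B). The weaker inequality $k_i\ge n_i+1$ of his Section 4.1 also implies (B) when $n_i\ge2$.

### 6.3. *On the Second Reset*

In the original proof of Lemma 1(ii), player 1 adopts his half of a solution. Player 2 is then said to be destabilized unless the resulting pair is a solution. But the errors may all be player 1's. Moreover, while player 1 errs on the cycle the process is not at rest, so player 2 cannot be tested by isolated trembles. The decoy deals with both points, and it accounts for most of the length of our proof.

## 7. CONCLUSION

Under (A) and (B), the selection of limited forecast equilibria follows from the identity $\mu=\mu T\Pi$ of the Appendix and the construction of one admissible path. With general supports, a self-confirming outcome can be stochastically stable because no available rule improves on it. It remains open to characterize the supports for which the selection holds.

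## APPENDIX

*Proof of Lemma 1.* Let the leaders be $f$, and let the tremble occur in period $\tau$. As long as the leaders are unchanged, every other move follows $\sigma_f$. Since $f$ is a solution, $f_i$ can then fail only the tests of moves made in periods $\tau-n_i,\dots,\tau-1$. Player $i$ made at most $\lceil n_i/2\rceil$ of these moves, all on the cycle played at rest.

A rule that passes one of these tests while $f_i$ fails it differs from $f_i$ on that cycle, so it had level $k_i$ before the tremble. Its level therefore stays at least $k_i-\lceil n_i/2\rceil\ge2$. No other level falls. Hence no reset occurs, and the process comes to rest with leaders $f$. Q.E.D.

*Proof of Lemma 2.* Some stream $p\ne f_i(v)$ of $n_i$ actions follows $v$ infinitely often. Let $g$ predict $p$ at $v$ and agree with $f_i$ elsewhere. By (A), $g\in F_i$. If there were only finitely many resets, the level of $g$ would eventually never rise and would fall infinitely often, which is impossible. Q.E.D.

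*Proof of Lemma 3.* Let player $i$ be wrong at $v$. Build an infinite admissible path by keeping $f$ at every reset, and by trembling to $v$ whenever the process is at rest just before the slot of $v$.

Suppose there are infinitely many trembles. The moves recorded in a rest state lie on a cycle on which player $i$ is right, so no visit to $v$ is followed by a tremble within $n_i$ periods. Thus $f_i$ fails at every visit, and player $i$ is reset by Lemma 2.

Suppose there are finitely many. Then play ends in a cycle on which some player is wrong, and any such player is reset by Lemma 2. Under the additional hypothesis, player $i$ is wrong on that cycle. Q.E.D.

*Proof of Lemma 4.* It suffices to reach leaders that form a solution, because keeping them brings the process to rest. Suppose that no admissible path from the given state does so. Fix a solution $f^*\in F_1\times F_2$ and write $\sigma^*=\sigma_{f^*}$.

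*Step 1: The first reset.* By Lemma 3 we can reach a reset, say of player 1. Let $f_2$ be the leader of player 2, and let $\psi$ be the successor map that player 2 *expects*. At a node of player 1, $\psi$ gives player 2's own reply. At a node $z$ of player 2, it gives the first action of $f_2(z)$. Let $m_i\in F_i$ be the rule that is right everywhere under $\psi$. We may assume:

(a) With leader $m_1$, the reply of player 1 departs from $\psi$ at some node $v$ of player 2.

Indeed, if (a) fails, let player 1 adopt $m_1$. The successor map is then $\psi$ and he is right everywhere, so Lemma 3 leads to a reset of player 2. The map that player 1 expects is again $\psi$. The pair $(m_1,m_2)$ is now reachable, so it is not a solution, and the replies under $m_2$ must depart from $\psi$ somewhere. This is (a) with the players' names exchanged.

We also have:

(b) $\psi(w)\ne\sigma^*(w)$ at some node $w$ of player 1.

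Otherwise player 1 could adopt $f_1^*$ and be right everywhere. Lemma 3 would then reset player 2, who could adopt $f_2^*$. Note that (b) implies $|A_2|\ge2$.

*Step 2: Decoys.* Call a node of player 2 *open* if some forecast makes the reply of player 1 depart from $\psi$ there. Let $Z$ be the union of the cycles of $\psi$ that have no open node. *Mark* one open node on each other cycle of $\psi$. Player 1 has $N/2\ge\min_i|A_i|+3$ slots, so two of them, $t$ and $t'$, come directly after neither $v$ nor a marked node.

Say that a prediction at a node $z$ *contradicts* a map $\sigma$ if its first action is not that of $\sigma(z)$. Let $h$ agree with $m_1$, except that it contradicts $\sigma^*$ at the nodes of slot $t$ outside $Z$. A *decoy* is either $h$ or any rule of player 1 that contradicts $\sigma^*$ at all nodes of slot $t$.

We claim that no admissible path resets player 2 while the leader of player 1 is a decoy. If one does, let player 2 adopt $f_2^*$.

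A decoy of the second kind is then wrong on every cycle. The decoy $h$ is wrong at $w$, and any cycle on which it is right must pass through $Z$ in slot $t$. From there the cycle follows both $\psi$ and $\sigma^*$, and so stays in $Z$:

- At a node of player 2 in $Z$, every forecast gives the reply $\psi$, including those of $h$ and $f_1^*$.
- At a node of player 1 in $Z$, the reply is $\sigma^*$, and $h$ correctly predicts that it is $\psi$.

So player 2 is right on that cycle. For either kind of decoy, Lemma 3 now resets player 1, who can adopt $f_1^*$. This reaches a solution, which proves the claim.

In the remaining steps the leader of player 1 is always a decoy. Hence player 2 is never reset and keeps $f_2$. By Lemma 2, he is right on any cycle in which we can keep the play forever.

*Step 3: Coming to rest.* We show that any state reached with leaders $(h,f_2)$ can be brought to rest with the same leaders, without trembles, and with player 1 departing from $\psi$ at every visit to $v$. Note that $h$ departs from $\psi$ at $v$, by (a) and the choice of $t$.

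Keep $h$ until play enters a cycle. If player 1 is right on it, the process comes to rest. If not, he is reset infinitely often by Lemma 2. Wait until all pending tests concern this cycle. At each later reset, give him as leader the rule $h$ with the three changes below, and put all his other rules at level 2.

1. In slot $t$, use a fixed forecast that contradicts $\sigma^*$ at every node. This makes the rule a decoy.
2. In slot $t'$, use a fixed forecast that contradicts $\psi$ at every node.
3. Wherever he is to reply to a marked node in the next $N$ periods, use a forecast, fixed for that node, whose reply departs from $\psi$.

The next $N$ periods meet each slot once, so the changes in item 3 can be made in chronological order without conflict.

Player 1 is then reset again within $N$ periods. His tests in those periods concern distinct slots, and the leader would fail the one for slot $t'$. At the first failure, the rule obtained by correcting that single prediction is still at level 2, and it causes a reset.

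Play therefore follows one fixed successor map, which departs from $\psi$ at $v$ and at every marked node. It enters a cycle on which player 2 is right. This is a cycle of $\psi$ with no marked node, so it lies in $Z$. From the next reset on, let player 1 keep $h$. Play stays on this cycle and both players are right on it, so the process comes to rest.

*Step 4: The second reset.* Let player 1 adopt $h$ at the reset of Step 1. Bring the process to rest by Step 3, tremble to $v$ while keeping $h$, and repeat forever. The node $v$ is visited infinitely often. The reply to it is never a tremble and always departs from $\psi$, so $f_2$ fails at every visit. By Lemma 2 player 2 is reset, contrary to Step 2. Q.E.D.

*Proof of Proposition 1.* Let $\Pi=\lim_{r\to\infty}\frac1r\sum_{l<r}P^l$. For any finite chain this limit exists, $P\Pi=\Pi$, and $\Pi(x,y)>0$ exactly when $y$ is recurrent and reachable from $x$ under $P$. Multiplying $\mu_\varepsilon=\mu_\varepsilon P_\varepsilon$ by $\Pi$ gives
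$$\mu_\varepsilon\Pi=(1-\varepsilon)\mu_\varepsilon\Pi+\varepsilon\mu_\varepsilon T\Pi,\qquad\text{so}\qquad \mu_\varepsilon\Pi=\mu_\varepsilon T\Pi .$$
Let $\mu$ be a limit point of $\mu_\varepsilon$ as $\varepsilon\to0$. Then $\mu=\mu P$, and hence
$$\mu=\mu\Pi=\mu T\Pi .$$
Thus $\mu$ is stationary for $W=\frac12(P+T\Pi)$.

By Lemma 1, $E$ is closed under $W$. Rest states are recurrent for $P$, so a tremble followed by steps of $P$ that end at rest has positive probability under $T\Pi$. By Lemma 4, $E$ is therefore reachable under $W$ from every state. All states outside $E$ are then transient for $W$, and $\mu(E)=1$. Q.E.D.

*Proof of Proposition 2.* Since $M$ is a prime larger than $K$, a rule of period at most $K$ uses each of its forecasts at every residue of $r$ modulo $M$. But $x_r$ determines neither $y_r$ nor $x_{r+1}$ (compare $r\equiv1$ with $r\equiv-1$), and $y_r$ does not determine $x_{r+1}$ (compare $r\equiv0$ with $r\equiv-1$). In particular, every rule other than $g_i$ is wrong on the cycle of $g$. Let $B$ be the set of rest states with leaders $g$. In $B$, all other rules have level 3.

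*Leaving $B$.* Under $g$ the choice of player 1 does not depend on the previous action, so a single tremble makes each leader fail at most one test. No reset occurs, and the process is back in $B$ within a fixed number $d$ of periods. Starting from $B$, the leaders thus remain $g$ as long as successive trembles are more than $d$ periods apart.

*Entering $B$.* From any state, let player 2 tremble so that the leader of player 1 fails two consecutive tests. Some rule of period 4 passes both, so player 1 is reset at one of them. Let him adopt $g_1$ then and at all later resets, and allow no more trembles.

From then on $g_2$ passes the test of every new move. Under any other leader, the action of player 2, and hence his prediction, depends only on $x_r$ and on the forecast in use. Such a leader fails infinitely often, so player 2 is reset. Let him adopt and keep $g_2$. The process then enters $B$.

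This path uses at most two trembles, and there are finitely many states. Hence there are $c>0$ and $H$ such that $P_\varepsilon^H(x,B)\ge c\varepsilon^2$ for all states $x$ and all $\varepsilon\le\frac12$.

*The estimate.* Start the process from $\mu_\varepsilon$ and let $q=\lfloor 1/(2Hd\varepsilon^2)\rfloor$. It enters $B$ within $Hq$ periods with probability at least $1-(1-c\varepsilon^2)^q$. In the $Hq$ periods after it first enters, two trembles occur at most $d$ periods apart with probability at most $Hqd\varepsilon^2\le\frac12$. The state in period $Hq$ has law $\mu_\varepsilon$, so
$$\liminf_{\varepsilon\to0}\mu_\varepsilon(\text{the leaders are }g)\ \ge\ \tfrac12\left(1-e^{-c/(2Hd)}\right)>0 .$$
Q.E.D.
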